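# Weak Bargaining Sets For Contract Choice Problems: A Counterexample And A Short Proof Of An Amended Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*

In this paper, we revisit the theorem of Lahiri (2004) that the weak bargaining set of a contract choice problem is never empty. With the definitions given there, the theorem is false: it fails for a room-mates problem with five agents. We prove it for all contract choice problems after one amendment, namely that an objection leaves the agents outside the objecting coalition single. The proof is one pass through a list of contracts ordered by size. It yields an efficient outcome, and counter-objecting coalitions no larger than the objecting ones. We also prove the unamended theorem for at most four agents, and this bound is best possible.

## 1. Introduction:

In this paper, we study agents who split into coalitions, each of which signs one of finitely many contracts fixing the pay-offs of its members. Lahiri (2004) calls this a contract choice problem. The model contains the room-mates problem of Gale and Shapley (1962), so it may happen that every outcome is blocked. A bargaining set asks only that each objection can be answered by a counter-objection.

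Theorem 4 of Lahiri (2004) asserts that one such set, the weak bargaining set, is always non-empty. Our objective is a simple proof of this existence result. **The theorem cannot be proved as printed, because it is false.** An objection there specifies an entire outcome. The objectors may therefore place the other agents in contracts so attractive that none of them will join a counter-objection. Section 3 shows that this can empty the weak bargaining set as soon as there are five agents.

In Section 4 we require an objection to leave the other agents single, as every objection displayed in Lahiri's own examples does. All other definitions are kept. The resulting set contains the original one, and we prove that it is non-empty for every contract choice problem. The amendment is equivalent to allowing all objections, while letting a counter-objection recruit a non-objector at any positive pay-off. We show that this threshold of zero cannot be raised to any fixed positive fraction of the smaller of the recruit's pay-offs before and after the objection. In Section 5 we prove the unamended theorem for at most four agents.

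The idea of accumulating disjoint unanswerable objections is Lahiri's, and it resembles the top coalition construction of Banerjee, Konishi and Sönmez (2001). Lahiri follows a sequence of objections, modifies the outcome at each step, and has to carry an invariant along. We instead define a property of a single contract, which makes no reference to a current outcome, and select contracts with this property in order of size. No selection is ever revised, and no outside result is used. Our argument also settles two points left open in the original one: a blocking coalition may strictly contain the objecting coalition, and the final outcome must be Pareto Optimal.

The weak bargaining set descends from those of Zhou (1994) and Klijn and Massó (2003). Atay, Mauleon and Vannetelbosch (2021) prove that a differently defined bargaining set is non-empty for room-mates problems; see also Hirata, Kasuya and Tomoeda (2022). The preferences in our counterexample are not new. Odd cycles are the classical obstacle to stable room-mate matchings (Tan (1991)), and they play a similar role for the robust deviations of Hirata, Kasuya and Tomoeda (2021). Lahiri (2007) is a later treatment of the weak bargaining set. We have not been able to compare its definitions or proof with ours, and our statements about the original theorem refer only to Lahiri (2004).

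## 2. Contract Choice Problems:

Let $X$ be a non-empty finite set of agents. A coalition is a non-empty subset $S$ of $X$, and $\#S$ is its size. We write "$x>y$ on $S$" if $x(a)>y(a)$ for all $a\in S$, and similarly for $\geq$. The vector in $\mathbb R^S$ with all coordinates equal to $1$ is $e^S$. Coalitions $T$ and $U$ *cross* if $T\cap U$, $T\setminus U$ and $U\setminus T$ are all non-empty.

The next three paragraphs give the definitions of Lahiri (2004).

*A contract choice problem (CCP) $G$ assigns to each coalition $S$ a non-empty finite set $F(S)\subseteq\mathbb R^S$, with $F(\{a\})=\{0\}$ for each agent $a$. It is super-additive if, for disjoint $S$ and $T$, joining a vector of $F(S)$ to a vector of $F(T)$ always gives a vector of $F(S\cup T)$. An outcome $(f,v)$ consists of a partition $f$ of $X$ and a function $v:X\to\mathbb R_+$ with $v|S\in F(S)$ for each $S\in f$.*

*A coalition $S$ blocks $(f,v)$ if some $x\in F(S)$ has $x>v$ on $S$. The outcome is Pareto Optimal if no $x\in F(X)$ has $x\geq v$ and $x\neq v$.*

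*A strong objection against a Pareto Optimal outcome $(f,v)$ is a pair $((f',v'),T)$ of an outcome and a coalition $T\in f'$, such that $v'>v$ on $T$ and no subset of $T$ blocks $(f',v')$. A strong counter-objection to it is a pair $((f'',v''),U)$ of an outcome and a coalition $U\in f''$, such that $U$ crosses $T$ and $v''>v'$ on $U$. A strong objection with no strong counter-objection is justified. The weak bargaining set $WB(G)$ consists of the Pareto Optimal outcomes against which there is no justified strong objection.*

We add two terms. A *contract* is a pair $(T,x)$ with $x\in F(T)$ and $x\geq0$. We write $[T,x]$ for the outcome in which $T$ forms and receives $x$, while every other agent is single and receives $0$.

An outcome $(f,v)$ is *efficient* if no outcome $(g,w)$ has $w\geq v$ and $w\neq v$. Taking $g=\{X\}$ shows that efficient outcomes are Pareto Optimal. For each outcome $(f^0,v^0)$ there is an efficient outcome $(f,v)$ with $v\geq v^0$: maximize total pay-off among the finitely many outcomes satisfying this inequality.

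Since pay-offs at an outcome are non-negative, a singleton never blocks.

## 3. An empty weak bargaining set:

**Example 1:** Let $X=\{1,2,3,4,5\}$, with addition modulo $5$, and fix $0<\varepsilon<1$. Let $P_a=\{a,a+1\}$, and let $p_a$ pay $1$ to agent $a$ and $\varepsilon$ to agent $a+1$. We define two problems.

(i) In $G$, let $F(P_a)=\{p_a\}$, let $F(\{a\})=\{0\}$, and let $F(S)=\{-e^S\}$ for all other coalitions. This is a room-mates problem.

(ii) In $G^+$, a vector is feasible for $S$ if it is obtained by choosing disjoint pairs $P_a\subseteq S$ (possibly none), paying $p_a$ on each, and paying $0$ to the rest of $S$. This problem is super-additive.

In both problems, the pay-off function of every outcome comes from a family of disjoint pairs $P_a$, with $0$ for the unpaired agents.

**Theorem 1:** In Example 1, $WB(G)=WB(G^+)=\emptyset$. Further, for each $n\geq5$ there is a CCP with $n$ agents whose weak bargaining set is empty.

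**Proof:** Let $(f,v)$ be a Pareto Optimal outcome of either problem. Since five is odd, some agent is unpaired, and by symmetry we may suppose that $v(5)=0$. Then $P_4$ is not used, so $v(4)\leq\varepsilon$. Put
$$f'=\{\{1,2\},\{3\},\{4,5\}\},\qquad v'=(1,\varepsilon,0,1,\varepsilon),\qquad T=\{4,5\}.$$
Then $v'>v$ on $T$. Singletons never block, and $T$ does not block $(f',v')$ because agent $4$ has the largest possible pay-off. Thus $((f',v'),T)$ is a strong objection. We claim:

(∗) If $U$ crosses $T$, $y$ is feasible for $U$, and $y\geq v'$ on $U\cap T$, then $1\in U$ and $y(1)=\varepsilon$.

Indeed, $U$ contains exactly one of $4$ and $5$. Agent $4$ cannot obtain $1$ without agent $5$, so $5\in U$ and $4\notin U$. Without agent $4$, agent $5$ obtains a positive pay-off only from $P_5=\{5,1\}$, which pays $\varepsilon$ to agent $1$. This proves (∗).

Since $v'(1)=1>\varepsilon$, there is no strong counter-objection. Hence $(f,v)$ is not in the weak bargaining set.

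For $n>5$, add agents to $G$, with $F(S)=\{-e^S\}$ for each non-singleton $S$ containing a new agent. The new agents are single in every outcome, and the same argument applies. Q.E.D.

*Note:* The proof is unaffected if Pareto Optimality is read as efficiency. By (∗), it is also unaffected if a counter-objection need only satisfy $v''\geq v'$ on $U$.

The example locates the error in the original proof. That proof takes successive justified objections by disjoint coalitions $S^1$ and $S^2$, retains both contracts, and infers that no member of $S^1\cup S^2$ takes part in a further strong objection. Take $S^1=\{4,5\}$, with $(f',v')$ as above. Rotating the construction gives a justified objection against $(f',v')$ by $S^2=\{2,3\}$, with partition $\{\{1\},\{2,3\},\{4,5\}\}$. The contract of $S^1$ is retained, but the contract of $\{1,2\}$, which protected it, is gone. Now $\{5,1\}$ has a justified objection, although $5\in S^1$.

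## 4. Non-emptiness of the amended weak bargaining set:

*A strong objection is stand-alone if it has the form $([T,x],T)$. The amended weak bargaining set $WB_0(G)$ consists of the Pareto Optimal outcomes against which there is no justified stand-alone strong objection.*

Clearly $WB(G)\subseteq WB_0(G)$. The two sets coincide when $\#X\leq3$, since an objecting coalition has at least two members.

The amended set still excludes some efficient outcomes. Suppose there are three agents, and the only non-singleton contracts pay $(2,2)$ to $\{1,2\}$ and $(1,1)$ to $\{2,3\}$. The outcome in which $\{2,3\}$ forms is efficient, but $\{1,2\}$ has a justified stand-alone objection against it.

*A coalition $T\in f'$ is secure at the outcome $(f',v')$ if no coalition that meets $T$ and has at most $\#T$ members blocks $(f',v')$. A contract $(T,x)$ is secure if $T$ is secure at $[T,x]$.*

**Lemma 1:** Let $((f',v'),T)$ be a strong objection. If $T$ is not secure at $(f',v')$, then there is a strong counter-objection by a coalition with at most $\#T$ members.

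**Proof:** Let $U$ block $(f',v')$ through $y$, where $U$ meets $T$ and $\#U\leq\#T$. Since the objection is strong, $U\setminus T\neq\emptyset$. Since $\#U\leq\#T$, it follows that $T\setminus U\neq\emptyset$. Thus $([U,y],U)$ is a strong counter-objection. Q.E.D.

**Theorem 2:** For every CCP $G$, $WB_0(G)\neq\emptyset$. In fact, there is an efficient outcome against which every stand-alone strong objection has a strong counter-objection by a coalition no larger than the objecting one.

**Proof:** List the secure contracts, larger coalitions first. Go through the list, accepting each contract whose coalition is disjoint from those already accepted. Every singleton contract is secure, so the accepted contracts form an outcome $(f^0,v^0)$. Let $(f,v)$ be an efficient outcome with $v\geq v^0$.

Let $([U,y],U)$ be a strong objection against $(f,v)$, and suppose that $(U,y)$ is secure. Then $U$ meets the coalition of an accepted contract $(T,x)$ with $\#T\geq\#U$: this is $(U,y)$ itself if it was accepted, and an earlier contract otherwise. We have $y>v^0$ on $U$, and $v^0$ pays every agent at least as much as $[T,x]$ does. So $U$ blocks $[T,x]$, contradicting the security of $(T,x)$.

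Hence $(U,y)$ is not secure, and Lemma 1 gives the counter-objection. Q.E.D.

One may ask whether a milder amendment would do. The following family allows all strong objections, and lowers only what a counter-objection must pay to non-objectors.

*Let $\lambda\geq0$. A $\lambda$-counter-objection to a strong objection $((f',v'),T)$ against $(f,v)$ is a contract $(U,y)$ such that $U$ crosses $T$, $y>v'$ on $U\cap T$, and*
$$y(a)>\lambda\min\{v(a),v'(a)\}\quad\text{for all }a\in U\setminus T.$$
*Let $WB_\lambda(G)$ consist of the Pareto Optimal outcomes against which every strong objection has a $\lambda$-counter-objection.*

For $\lambda=0$ this is the amended set defined above. Indeed, $((f',v'),T)$ is a strong objection if and only if $([T,v'|T],T)$ is one. The $0$-counter-objections to the former are exactly the contracts signed by the counter-objecting coalitions in strong counter-objections to the latter.

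**Theorem 3:** Let $\lambda\geq0$. Then $WB_\lambda(G)\neq\emptyset$ for every CCP $G$ if and only if $\lambda=0$.

**Proof:** The case $\lambda=0$ is Theorem 2. For $\lambda>0$, take $G^+$ with $\varepsilon<\min\{\lambda,1\}$. A Pareto Optimal outcome of $G^+$ uses two pairs, since otherwise a pair of unpaired agents could be added. Up to rotation, its pay-off function is therefore $v=(1,\varepsilon,1,\varepsilon,0)$.

Consider the strong objection in the proof of Theorem 1. By (∗), a $\lambda$-counter-objection would include agent $1$ with pay-off $\varepsilon$. But $\lambda\min\{v(1),v'(1)\}=\lambda>\varepsilon$. Hence $WB_\lambda(G^+)=\emptyset$. Q.E.D.

## 5. Non-emptiness of the weak bargaining set for at most four agents:

We return to the unamended definition, and show that Example 1 has the fewest agents possible.

**Theorem 4:** If $G$ is a CCP with $\#X\leq4$, then $WB(G)\neq\emptyset$.

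**Proof:** Consider the pairs $((f',v'),T)$ in which $T$ is secure at $(f',v')$. Such pairs exist, since singleton contracts are secure. Choose one that maximizes $\#T$ and, subject to this, the total pay-off $\sum_{a\in X}v'(a)$. Let $(f,v)$ be an efficient outcome with $v\geq v'$.

Suppose $((g,w),U)$ is a justified strong objection against $(f,v)$. By Lemma 1, $U$ is secure at $(g,w)$, so $\#U\leq\#T$. Since $w>v\geq v'$ on $U$, the coalition $U$ blocks $(f',v')$. Thus $\#U\geq2$, and the security of $T$ gives $U\cap T=\emptyset$. As $\#X\leq4$, the coalitions $T$ and $U$ partition $X$.

The outcome with partition $\{T,U\}$ that pays $v'$ on $T$ and $w$ on $U$ gives every agent at least $v'$. Any coalition blocking it also blocks $(f',v')$, so $T$ is secure at it. Its total pay-off is strictly larger, contradicting our choice. Hence $(f,v)\in WB(G)$. Q.E.D.
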